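# Efficient Estimation in Two-Sample Functional Linear Models with Unknown Errors and Sparse Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider two functional linear regressions whose nonzero regression functions differ by an unknown factor $\theta$. For fully observed curves with a finite second moment, we construct an estimator of $\theta$ that is semiparametrically efficient when the error density is unknown, with finite variance and finite Fisher information. No eigenvalue or smoothness condition is used. The curves may have different distributions in the two samples if the information is positive and an integrability condition holds. For curves with a common distribution, measured with noise at a fixed number $N\ge1$ of random times, we give a root-$n$ consistent and asymptotically normal estimator under a fourth moment of the response. Its variance is the exact local asymptotic minimax bound in the model without smoothness bounds, provided that the errors have densities, the response has eight moments, and a conditional characteristic function does not vanish. For Gaussian data satisfying boundedness conditions, this bound exceeds its fully observed value by an explicit term of order $1/N$.

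*Key words and phrases:* Balancing weights, characteristic function, functional linear regression, local asymptotic minimax bound, semiparametric efficiency, sparse functional data.

## 1. Introduction

Linear regression on a curve is a basic tool of functional data analysis (Ramsay and Silverman, 2005; Hall and Horowitz, 2007), and it is often applied to two groups at once. Xu, Zhang and Liang (2019), hereafter XZL, proposed comparing the groups through the model

$$Y=\theta^UR+\varepsilon,\qquad R=a+\int_{\mathcal I}X(t)b(t)\,dt.\tag{1.1}$$

Here $U\in\{0,1\}$ is the group label, $\pi=P(U=1)$, $\theta>0$, $\mathcal I=[0,1]$ and $b\in L_2(\mathcal I)$. The error $\varepsilon$ has mean zero and variance $\sigma^2$, and is independent of $(U,X)$. We observe $n$ independent subjects and wish to estimate $\theta$.

XZL assumed that $U$ and $X$ are independent, and imposed polynomial conditions on the eigenvalues, the eigengaps and the coefficients of $b$. Their Theorems 1 and 3 give root-$n$ consistent estimators, one of which is efficient if $\varepsilon$ is normal. For sparsely observed curves, their Theorem 4 gives consistency only. Their Remarks 2 and 3 ask about efficiency under an unknown error density, root-$n$ consistency under sparse sampling, and the effect of the number of measurements.

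The closest other work is Schick (1993), who obtained efficiency under an unknown error density in the analogous nonparametric model with nonfunctional covariates. Xu et al. (2022) extended (1.1) to functional responses. Horváth, Kokoszka and Reimherr (2009) tested equality of two slopes, and Guha Niyogi and Dhar (2024) tested for a nonlinear relation between them. For discretely observed curves, Zhou, Yao and Zhang (2023) studied slope estimation, and Yan and Yao (2026a,b) recently established minimax rates. Those rates are nonparametric, and they do not determine the precision with which $\theta$ can be estimated.

This paper treats the three questions about $\theta$, using new estimators. For fully observed curves, Theorems 1 and 2 give efficiency under an unknown error density with finite Fisher information, without the spectral and smoothness conditions of XZL. They also allow $U$ and $X$ to be dependent, subject to positive information and condition (C3) below. For sparse data with $U$ independent of $X$, Theorem 3 gives root-$n$ normality under a fourth moment, even with one measurement per curve. Under condition (D2) below, Theorem 4 shows that the estimator attains the exact local minimax bound when the distributions of the curves, times and errors are unknown and no smoothness bound is imposed. Proposition 2 describes the effect of $N$.

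Several tools are borrowed. The weights in Section 2 adapt the minimax linear weights of Hirshberg and Wager (2021), and the score estimator uses the criterion of Cox (1985). Section 5 uses a growing number of moment restrictions (Chamberlain, 1987), characteristic functions as moments (Feuerverger and McDunnough, 1981), and cancellation of an unknown noise factor in the spirit of Kotlarski (1967). The main new step is the proof that these restrictions exhaust the information in the sparse model.

Section 2 constructs the estimator for complete curves. Sections 3 and 4 concern efficiency and testing, Section 5 treats sparse data, and Section 6 discusses limitations. The proofs follow in the Supplementary Materials.

## 2. Identifiability and Estimation

Write $\mathbf X=(1,X)$ and $\beta=(a,b)$, regarded as elements of $H=\mathbb R\oplus L_2(\mathcal I)$, so that $R=\langle\beta,\mathbf X\rangle$. Put $\mu=\theta^UR$, $u_2=ER^2$ and $D=1-\pi+\pi\theta^2$.

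### 2.1 Model Identifiability

We use the following assumptions.

(C1) $0<\pi<1$ and $E\|X\|^2<\infty$.

(C2) $\sigma^2<\infty$, and $\varepsilon$ has an absolutely continuous density $f$ with $J=E\ell^2(\varepsilon)<\infty$, where $\ell=-f'/f$.

For square integrable functions of $(U,X)$, define

$$Q(w)=J^{-1}\operatorname{Var}(w)+\sigma^2(Ew)^2,\qquad Q^*(g)=J\operatorname{Var}(g)+\sigma^{-2}(Eg)^2,$$

and let

$$I=\inf_{h\in H}Q^*\big(UR-\theta^U\langle h,\mathbf X\rangle\big).\tag{2.1}$$

We shall see that $I$ is the information for $\theta$, and that its positivity identifies $\theta$ under (C1)–(C3). Let $g_0$ be the $L_2$ limit of a minimizing sequence in (2.1), and set $\omega=J(g_0-Eg_0)+\sigma^{-2}Eg_0$. The projection theorem gives

$$E(\omega\theta^U\mathbf X)=0,\qquad E(\omega UR)=Q(\omega)=I.\tag{2.2}$$

(C3) $\omega$ is an $L_2$ limit of functions $w(U,X)$ with $E(w\theta^U\mathbf X)=0$ and $E(w^2\|\mathbf X\|^2)<\infty$.

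**Proposition 1.** *Assume (C1) and (C2).*

*(i) If $U$ and $X$ are independent, then (C3) holds and*

$$I=J\pi(1-\pi)\left\{\frac{\operatorname{Var}(R)}{D}+\frac{(ER)^2}{D+(J\sigma^2-1)\pi(1-\pi)(\theta-1)^2}\right\}.\tag{2.3}$$

*(ii) Without independence, (C3) holds if $\|X\|$ is bounded. It also holds if, for some $C$ and all $h$, $E(\langle h,\mathbf X\rangle^4\mid U)\le C\{E(\langle h,\mathbf X\rangle^2\mid U)\}^2$.*

The last condition covers Gaussian curves with arbitrary means and covariances in the two groups, even when the two distributions are mutually singular.

### 2.2 Estimation

Set aside $\lfloor\sqrt n\rfloor$ subjects as a pilot sample. This does not affect first-order asymptotics, so in Sections 2–4 we write $n$ for the size of the remaining main sample. Functions of the data are identified with their vectors of main-sample values, and $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$. An estimator may be defined arbitrarily when a formula below is undefined.

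**Step 1.** Let $\mathbf V=((1-U)\mathbf X,U\mathbf X)$ and $\hat S=n^{-1}\sum_i\mathbf V_i\otimes\mathbf V_i$. Let $\lambda>0$ be the unique solution of

$$n\lambda=\operatorname{tr}\{\hat S(\hat S+\lambda)^{-1}\}.$$

Compute $\hat B=(\hat S+\lambda)^{-1}n^{-1}\sum_iY_i\mathbf V_i$ and the residuals $\hat\varepsilon_i=Y_i-\langle\hat B,\mathbf V_i\rangle$. Apply the same procedure to the pilot sample. Denote its fitted regression function by $\tilde\mu$, its residual distribution by $\tilde F$, and its mean squared residual by $\tilde\sigma^2$.

**Step 2.** Put $k=\min\{(n\lambda^2)^{-1/8},\log n\}$, with $\lambda$ from the main sample. Let $\phi$ minimize $\int(\phi^2-2\phi')\,d\tilde F$ among functions for which $|\phi|$, $|\phi'|$ and the Lipschitz constant of $\phi'$ are at most $k$. Set $\tilde J=\int\phi^2d\tilde F$.

**Step 3.** Let $G=(\langle\mathbf X_i,\mathbf X_j\rangle)_{i,j\le n}$ and $\Lambda=(\mathrm{Id}+G)^{-1}$. Define

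$$\tilde\theta=-\frac{\langle U\tilde\mu,\Lambda(U\tilde\mu)\rangle_n}{\langle U\tilde\mu,\Lambda\{(1-U)\tilde\mu\}\rangle_n}.$$

Let $\hat Q$ be $Q$ computed with empirical moments, $\tilde J$ and $\tilde\sigma^2$. Choose $\hat w\in\mathbb R^n$ to minimize

$$\mathcal L(w)=\hat Q(w)-2\langle w,U\tilde\mu/\tilde\theta\rangle_n+\mathcal B(w)^2,\qquad \mathcal B(w)=\Big\|n^{-1/2}\sum_iw_i\tilde\theta^{U_i}\mathbf X_i\Big\|.$$

**Step 4.** Truncate the entries of $\hat w$ to $[-k,k]$ and center them, obtaining $w^\circ$. With $\hat\kappa=n^{-1}\sum_i\phi'(\hat\varepsilon_i)$, put

$$C_n=\tilde J^{-1}\langle w^\circ,\phi(\hat\varepsilon)-\hat\kappa\hat\varepsilon\rangle_n,\qquad \hat\theta=-\frac{\tilde\theta\langle\hat w,UY\rangle_n}{\langle\hat w,(1-U)Y\rangle_n+C_n}.\tag{2.4}$$

The weights cancel the unknown regression function. The term $C_n$ supplies the gain from a nonnormal error density.

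### 2.3 Asymptotic Properties

**Theorem 1.** *Assume (C1)–(C3) and $I>0$. Then $\hat Q(\hat w)\to I$ in probability, and*

$$\sqrt n(\hat\theta-\theta)=\frac1{I\sqrt n}\sum_{i=1}^n\Big\{(\omega_i-E\omega)\frac{\ell(\varepsilon_i)}J+(E\omega)\varepsilon_i\Big\}+o_p(1)\xrightarrow{d}N(0,I^{-1}).$$

**Remark 1.** In the setting of XZL, (C3) is automatic and $I>0$ whenever $u_2>0$. Thus (C1) replaces their Assumptions (A1)–(A4). If only $0<\sigma^2<\infty$ is known, take $\tilde J=\tilde\sigma^{-2}$ and $C_n=0$. The same proof then gives the limit $N(0,I^{-1})$, with $J$ replaced by $\sigma^{-2}$ in all definitions.

## 3. Semiparametric Efficiency

We now regard $\beta$, $f$ and the distribution of $(U,X)$ as nuisance parameters. Regularity and efficiency are understood as in Bickel et al. (1998), along the submodels in Section S3.

**Theorem 2.** *Assume (C1) and (C2). There are submodels through the true distribution, indexed by $\theta$ and differentiable in quadratic mean, whose Fisher information is arbitrarily close to $I$. Hence no regular estimator exists if $I=0$. Under the assumptions of Theorem 1, $\hat\theta$ is regular and semiparametrically efficient.*

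For normal errors, (2.3) equals $\pi(1-\pi)u_2/(D\sigma^2)$, the reciprocal of the variance of the improved estimator of XZL. For every other density satisfying (C2), we have $J\sigma^2>1$, and (2.3) is strictly larger when $u_2>0$. For example, Laplace errors halve the asymptotic variance if $\theta=1$ or $ER=0$.

## 4. Hypothesis Testing

Under the assumptions of Theorem 1 and $H_0:\theta=\theta_0$, the statistic $\{n\hat Q(\hat w)\}^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal. The resulting Wald test has the local power of an efficient estimator, and requires neither normal errors nor equal covariance operators.

## 5. Extension to Sparse and Irregular Data

Fix $N\ge1$. In place of $X$, we now observe

$$Z=\{(T_j,W_j):1\le j\le N\},\qquad W_j=X(T_j)+e_j.$$

Let $\mathcal P$ be the set of distributions of $(U,Y,Z)$ arising from (1.1) under the following assumption.

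(D1) The variables $U$, $X$, $\varepsilon$, $T_1,\dots,T_N$, $e_1,\dots,e_N$ are independent. The $T_j$ have a common positive density $\varphi_T$ on $\mathcal I$. The $e_j$ are identically distributed with mean zero and finite variance. Moreover, (C1) holds, $u_2>0$ and $EY^4<\infty$.

All component distributions are unknown. Let $P_u$ and $E_u$ refer to the distribution of $(Y,Z)$ given $U=u$. A *box* is a product of half-open intervals with dyadic or infinite endpoints. For a box $A$, put $p_{u,A}(s)=E_u\{e^{isY}1_A(Z)\}$.

The following functions vanish at $\vartheta=\theta$:

$$E_1(Y1_A)-\vartheta E_0(Y1_A),\tag{5.1}$$

$$p_{1,A}(s)p_{0,B}(\vartheta s)-p_{1,B}(s)p_{0,A}(\vartheta s),\tag{5.2}$$

$$E_u\{e^{isY}1_A1(T_j\in C)\}-p_{u,A}(s)P_u(T_j\in C).\tag{5.3}$$

In (5.3), $C$ is a dyadic interval and $A$ places no restriction on $(T_j,W_j)$. To verify (5.2), note that

$$p_{u,A}(s)=E\{e^{is\theta^uR}1_A(Z)\}\,Ee^{is\varepsilon}.$$

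In words, for independent subjects drawn from the two groups, $Z_0$ and $Z_1$ are exchangeable given $\theta Y_0+Y_1$.

List the real and imaginary parts of all these functions, for rational $s$, as $\Psi_1(\vartheta),\Psi_2(\vartheta),\dots$. Order them so that $|s|\le j$ in $\Psi_j$. Let $d_j=\Psi_j'(\theta)$, and let $\psi_j$ be the influence function of the empirical version $\hat\Psi_j(\theta)$. It is obtained from the product rule, with $1(U=u)(g-E_ug)/P(U=u)$ as the influence function of a group mean $E_ug$. Define

$$v_N=\inf\Big\{E\Big(\sum_jc_j\psi_j\Big)^2:\ \sum_jc_jd_j=1\Big\},\tag{5.4}$$

where the sums are finite.

The estimator uses the first $k=\lfloor\log n\rfloor$ functions, and is computed as follows.

**Step 1.** Among those of type (5.1), choose the box maximizing $|\hat E_0(Y1_A)|$. For this box, put $\bar\theta=\hat E_1(Y1_A)/\hat E_0(Y1_A)$.

**Step 2.** Let $\hat d=\hat\Psi'(\bar\theta)$. Let $\hat\Sigma$ be the sample covariance matrix of the plug-in influence functions at $\bar\theta$.

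**Step 3.** Let $\hat c$ minimize $c^\top\hat\Sigma c+|c|^2/k$ subject to $c^\top\hat d=1$, and put $\check\theta=\bar\theta-\hat c^\top\hat\Psi(\bar\theta)$.

**Theorem 3.** *Under (D1), $v_N<\infty$, $\sqrt n(\check\theta-\theta)\xrightarrow{d}N(0,v_N)$, and $\hat c^\top\hat\Sigma\hat c\to v_N$ in probability.*

If subjects have different numbers of measurements, keeping only the first measurement still gives a root-$n$ estimator. For optimality we need one more assumption, imposed only at the true distribution.

(D2) $\varepsilon$ and $e_1$ have densities, and $EY^8<\infty$. For every real $s$, $E_0(e^{isY}\mid Z)$ is not almost surely zero.

The last requirement holds, for example, if the characteristic functions of $R$ and $\varepsilon$ have no real zeros. Define

$$\mathcal U_\delta=\Big\{P'\in\mathcal P:\ |\theta(P')-\theta|\le\delta,\ \int(1+y^4)\,d|P'-P|\le\delta\Big\},$$

$$\mathcal R_{n,\delta,M}(\theta_n)=\sup_{P'\in\mathcal U_\delta}E_{P'}\min\big[n\{\theta_n-\theta(P')\}^2,M\big].$$

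**Theorem 4.** *Under (D1) and (D2), every estimator sequence $\theta_n$ satisfies*

$$\lim_{M\to\infty}\lim_{\delta\to0}\liminf_{n\to\infty}\mathcal R_{n,\delta,M}(\theta_n)\ \ge\ v_N\ =\ \lim_{M\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_{n,\delta,M}(\check\theta).$$

The next result makes the bound more explicit. Put $m=E(R\mid Z)$ and $\tau^2=\operatorname{Var}(R\mid Z)$.

**Proposition 2.** *Assume (D1) and $\sigma>0$.*

*(i) We have $v_N^{-1}\ge\pi(1-\pi)E\{m^2/(D\sigma^2+\theta^2\tau^2)\}$.*

*(ii) Suppose that $X$ is Gaussian with bounded mean and variance functions, and that $\varepsilon$ and $e_1$ are nondegenerate normal variables. Suppose also that $b$ and $1/\varphi_T$ are bounded and $\operatorname{Var}(R)>0$. Then, as $N\to\infty$, $E\tau^2\asymp N^{-1}$ and*

$$v_N=\frac{D\sigma^2}{\pi(1-\pi)u_2}\Big\{1+\Big(\frac1{u_2}+\frac{\theta^2}{D\sigma^2}\Big)E\tau^2\Big\}+O(N^{-2}).$$

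**Remark 2.** The lower bound in (ii) comes from a submodel that changes only $\theta$ and the scale of $(a,b)$. In this Gaussian case, knowing the distribution of $X$ and the shape of $b$ therefore improves $v_N$ by at most $O(N^{-2})$.

## 6. Discussions

The factor $\theta$ can be estimated efficiently without any rate of convergence for the slope. Under sparse sampling, the slope need not be estimated at all.

The results have limits. We have not shown that (C3) or (D2) is necessary. The sparse theory assumes that $U$ and $X$ are independent, and its neighborhoods restrict the observed distribution without bounding the smoothness of $X$ or $b$. Known smoothness bounds might permit a smaller variance. We have not determined the rate of the particular sparse estimator of XZL, and we make no claim about finite-sample performance.

## Supplementary Materials

### S1. Proof of Proposition 1

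(i) Write $\langle h,\mathbf X\rangle=c_1(R-ER)+c_2+\zeta$, with $\zeta$ orthogonal to $1$ and $R$. By independence, $\zeta$ only adds $JE(\theta^{2U}\zeta^2)$ to the criterion in (2.1). We may therefore take $\zeta=0$, and the criterion becomes

$$J\operatorname{Var}(R)E(U-c_1\theta^U)^2+J\pi(1-\pi)\{ER-c_2(\theta-1)\}^2+\sigma^{-2}\{\pi ER-c_2(1-\pi+\pi\theta)\}^2.$$

Minimizing over $c_1$ and $c_2$ gives (2.3).

The function $E(\omega\theta^U\mid X)$ is affine in $R$. By (2.2) it is orthogonal to $1$ and $R$, so it is zero. The functions $\omega1(\|X\|\le L)$, $L\to\infty$, now verify (C3).

(ii) If $\|X\|$ is bounded, take $w=\omega$. Under the moment inequality, a minimizing sequence in (2.1) converges in $L_4$, so $E\omega^4<\infty$. Expanding $\|X\|^2$ in an orthonormal basis and applying Minkowski's inequality gives $E\|X\|^4<\infty$. Again $w=\omega$ works. ∎

### S2. Proof of Theorem 1

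Let $\mathcal G$ be generated by the pilot sample and the main-sample pairs $(U_i,X_i)$. The quantities $\lambda$, $k$, $\phi$, $\tilde\theta$ and $\hat w$ are $\mathcal G$-measurable, and the main-sample errors are independent of $\mathcal G$. Limits of random variables are in probability.

**Lemma 1.** *Let $B=(\beta,\theta\beta)$ and $\|x\|_\lambda^2=\langle x,(\hat S+\lambda)x\rangle$. Then*

$$n\lambda^2\to0,\qquad \|\hat B-B\|_\lambda^2=O_p(\lambda),\qquad \|\tilde\mu-\mu\|_n\to0.$$

*Moreover, $\tilde\sigma^2\to\sigma^2$, $\int(\phi-\ell)^2f\to0$ and $\tilde J\to J$.*

*Proof.* If $s_1\ge s_2\ge\cdots$ are the eigenvalues of $\hat S$, then for every $q\ge0$,

$$n\lambda^2=\sum_j\frac{\lambda s_j}{s_j+\lambda}\le q\lambda+\sum_{j>q}s_j.$$

Taking $q=0$ gives $\lambda\to0$. The last sum is at most the empirical mean squared distance of $\mathbf V$ from any fixed $q$-dimensional subspace. Its limit can be made arbitrarily small, so $n\lambda^2\to0$. In particular,

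$$k\to\infty,\qquad k^2\sqrt n\lambda\to0.\tag{S.1}$$

We have $\hat B-B=(\hat S+\lambda)^{-1}(n^{-1}\sum_i\varepsilon_i\mathbf V_i-\lambda B)$. Hence

$$E(\|\hat B-B\|_\lambda^2\mid\mathcal G)\le\lambda(\sigma^2+\|B\|^2).$$

Applied to the pilot sample, of size $n_0$, this shows that its coefficient error is $O_p(1)$ in norm and that its empirical prediction error is $O_p(n_0^{-1/4})$. The pilot and main versions of $\hat S$ have the same limit in operator norm. Thus $\|\tilde\mu-\mu\|_n\to0$, and also $\tilde\sigma^2\to\sigma^2$.

Let $F$ be the distribution function of $\varepsilon$ and $F_{n_0}$ the empirical distribution function of the pilot errors. Then

$$E\int|F_{n_0}-F|\le\int\min(n_0^{-1/2},2\sigma^2/x^2)\,dx=O(n_0^{-1/4}).$$

Consequently $\tilde F$ is within $O_p(n_0^{-1/4})$ of $F$ in the 1-Wasserstein distance. The functions $\phi^2$ and $\phi'$ allowed in Step 2 have Lipschitz constants $O(\log^2n)$. Their integrals under $\tilde F$ and $F$ therefore differ by $o_p(1)$ uniformly. Finally,

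$$\int(\phi^2-2\phi')f=\int(\phi-\ell)^2f-J,$$

and $C_c^\infty$ is dense in $L_2(f)$. Since $k\to\infty$, the remaining claims follow. ∎

**Lemma 2.** *We have $\tilde\theta\to\theta$, $\|\hat w-\omega\|_n\to0$ and $\mathcal B(\hat w)\to0$.*

*Proof.* Put $\gamma=\theta^U\omega$. We first show that

$$\|\gamma-\Lambda\gamma\|_n^2+\langle\Lambda\gamma,G\Lambda\gamma\rangle_n=\langle\gamma,G\Lambda\gamma\rangle_n\to0.\tag{S.2}$$

The equality is algebraic. The right side is a squared seminorm bounded by $\|\gamma\|_n^2$. By (C3), it suffices to treat $\gamma$ with $E(\gamma\mathbf X)=0$ and $E(\gamma^2\|\mathbf X\|^2)<\infty$.

Let $\xi_n=n^{-1/2}\sum_i\gamma_i\mathbf X_i=O_p(1)$. Let $S_X=E(\mathbf X\otimes\mathbf X)$, with empirical version $\hat S_X$. For fixed $L\le n$,

$$\langle\gamma,G\Lambda\gamma\rangle_n=\langle\xi_n,(1+n\hat S_X)^{-1}\xi_n\rangle\le\langle\xi_n,(1+LS_X)^{-1}\xi_n\rangle+o_p(1).$$

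The leading term on the right has expectation $E\{\gamma^2\langle\mathbf X,(1+LS_X)^{-1}\mathbf X\rangle\}$. This tends to zero as $L\to\infty$ by dominated convergence, because $\mathbf X$ is almost surely orthogonal to the kernel of $S_X$. This proves (S.2).

Next put $x=U\mu$, so that $(1-U)\mu=R-x/\theta$. We have $0\le\Lambda\le\mathrm{Id}$ and $\langle R,\Lambda R\rangle_n\le\|\beta\|^2/n$. By Lemma 1, the numerator and denominator of the fraction defining $\tilde\theta$ equal $\langle x,\Lambda x\rangle_n+o_p(1)$ and $-\langle x,\Lambda x\rangle_n/\theta+o_p(1)$. Also,

$$\langle x,\Lambda x\rangle_n\ge\langle\Lambda\gamma,x\rangle_n^2/\|\gamma\|_n^2\to\theta^4I^2/E\gamma^2>0.$$

Hence $\tilde\theta\to\theta$.

For $w^*=\tilde\theta^{-U}\Lambda\gamma$, (S.2) gives $\|w^*-\omega\|_n\to0$ and $\mathcal B(w^*)\to0$. Thus $\mathcal L(w^*)\to-I$ by (2.2). Conversely, let $\hat Q^*$ be the empirical version of $Q^*$. Completing squares gives, for all $w$ and every fixed $h$,

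$$\mathcal L(w)\ge-\hat Q^*\big(U\tilde\mu/\tilde\theta-\tilde\theta^U\langle h,\mathbf X\rangle\big)-\|h\|^2/n.$$

Therefore $\mathcal L(\hat w)\ge-I-o_p(1)$. Since $\hat w$ minimizes a quadratic function,

$$\hat Q(w^*-\hat w)+\mathcal B(w^*-\hat w)^2=\mathcal L(w^*)-\mathcal L(\hat w)\to0.$$

The last two claims follow. ∎

We now expand $C_n$. Write $\Delta_i=\langle\hat B-B,\mathbf V_i\rangle$ and $\kappa_0=\int\phi'f$. By Lemma 1,

$$\|\Delta\|_n^2=O_p(\lambda),\qquad\kappa_0\to J,\qquad\hat\kappa-\kappa_0=O_p\{k(\lambda^{1/2}+n^{-1/2})\}.$$

Taylor's formula gives

$$\tilde JC_n=\langle w^\circ,\phi(\varepsilon)-\hat\kappa\varepsilon\rangle_n-\langle w^\circ\{\phi'(\varepsilon)-\kappa_0\},\Delta\rangle_n+(\hat\kappa-\kappa_0)\langle w^\circ,\Delta\rangle_n+O_p(k^2\lambda).$$

The second term is bounded in absolute value by

$$\|\hat B-B\|_\lambda\,\Big\|(\hat S+\lambda)^{-1/2}n^{-1}\sum_iw_i^\circ\{\phi'(\varepsilon_i)-\kappa_0\}\mathbf V_i\Big\|.$$

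Given $\mathcal G$, the last factor has second moment at most $4k^4\lambda$, so this term is $O_p(k^2\lambda)$. By (S.1) and $k\le\log n$, all terms but the first are $o_p(n^{-1/2})$.

We have $\sum_iw_i^\circ=0$ and $\|w^\circ-(\omega-E\omega)\|_n\to0$. We may thus center $\phi(\varepsilon)$ in the first term and compute conditional variances, obtaining

$$C_n=\langle\omega-E\omega,\ell(\varepsilon)/J-\varepsilon\rangle_n+o_p(n^{-1/2}).\tag{S.3}$$

Write (2.4) as $\hat\theta=-A_n/B_n$. Then

$$A_n/\theta+B_n=\langle\hat w\tilde\theta^U,R\rangle_n+\langle\hat w(\tilde\theta/\theta)^U,\varepsilon\rangle_n+C_n.$$

The first term is at most $\|\beta\|\mathcal B(\hat w)/\sqrt n=o_p(n^{-1/2})$ in absolute value. The second is $\langle\omega,\varepsilon\rangle_n+o_p(n^{-1/2})$, by conditioning on $\mathcal G$. Since $A_n\to\theta^2I$, we have $B_n\to-\theta I$, and (S.3) gives the stated expansion. Its summands in braces have variance $Q(\omega)=I$. Lemma 2 also gives $\hat Q(\hat w)\to I$. ∎

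### S3. Proof of Theorem 2

Consider the paths $\theta+t\dot\theta$, $\beta+th$, $f(1+tc)$ and $(1+tq)P_{U,X}$. Here $q$ is bounded with mean zero, and $c$ is bounded and Lipschitz with $Ec(\varepsilon)=E\{\varepsilon c(\varepsilon)\}=0$. Under (C2), these paths are differentiable in quadratic mean, with score

$$g\ell(\varepsilon)+c(\varepsilon)+q,\qquad g=\dot\theta UR+\theta^U\langle h,\mathbf X\rangle.$$

The functions $c$ are dense in the orthogonal complement of $\{1,\varepsilon\}$. Take $\dot\theta=1$ and $q=0$, and let $c$ approach $-(Eg)(\ell-\varepsilon/\sigma^2)$. The information approaches $Q^*(g)$, whose infimum is $I$. The convolution theorem (van der Vaart, 1998, Chapter 8) gives the lower bound and the assertion for $I=0$.

The influence function in Theorem 1 has inner product $E(\omega g)/I=\dot\theta$ with every score above. Le Cam's third lemma gives regularity, and its variance $I^{-1}$ gives efficiency. ∎

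### S4. Proof of Theorem 3 and the Upper Bound in Theorem 4

Some box satisfies $E(R1_A)\ne0$. Otherwise $E(R\mid Z)=0$, which implies $ER=0$ and $E\{RX(t)\}=0$ for almost every $t$. Then $u_2=aER+\int b\,E(RX)=0$, a contradiction. Thus some $d_j$ is nonzero and $v_N<\infty$.

We work under any sequence $P_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$, and evaluate population quantities at $P_n$. The notation $\tilde O_p$ suppresses powers of $\log n$.

Fourth moments of $Y$ are uniformly bounded, and $|\psi_j|\le C(1+|Y|)$. The first two derivatives of $e^{is\vartheta Y}$ in $\vartheta$ are bounded by $k|Y|$ and $k^2Y^2$. Chebyshev's inequality, a union bound and Taylor's formula therefore give

$$|\bar\theta-\theta|+|\hat d-d|+\|\hat\Sigma-\Sigma\|=\tilde O_p(n^{-1/2}),$$

$$\hat\Psi(\bar\theta)=\mathbb P_n\psi+\hat d(\bar\theta-\theta)+\tilde O_p(n^{-1}).$$

Here $\psi=(\psi_1,\dots,\psi_k)^\top$, $\Sigma=E\psi\psi^\top$, and $\mathbb P_n$ is the empirical mean.

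Let $c^{(k)}$ be the population solution of Step 3. It is proportional to $(\Sigma+\mathrm{Id}/k)^{-1}d$. The eigenvalues of $\Sigma+\mathrm{Id}/k$ lie in $[1/k,Ck]$, and $|d|$ is bounded away from zero. Thus $|\hat c-c^{(k)}|=\tilde O_p(n^{-1/2})$, and $|c^{(k)}|$ is bounded by a power of $\log n$. It follows that

$$\check\theta-\theta=-\mathbb P_n(c^{(k)\top}\psi)+o_p(n^{-1/2}).\tag{S.4}$$

Each fixed $d_j$ and $\Sigma_{ij}$ converges to its value at $P$. Compare $c^{(k)}$ with any fixed finite vector that is feasible at $P$, rescaled to be feasible at $P_n$. This gives $\limsup c^{(k)\top}\Sigma c^{(k)}\le v_N$. Together with (S.4), it proves the upper bound in Theorem 4 for each $M$.

If $P_n=P$, then $c^{(k)\top}\psi$ is a minimizing sequence in the affine set in (5.4). By the parallelogram identity, it converges in $L_2(P)$ to a function with variance $v_N$. The central limit theorem and the preceding error bounds complete Theorem 3. ∎

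### S5. Proof of the Lower Bound in Theorem 4

We may assume that $v_N>0$. We construct paths arbitrarily near $P$ along which $\theta$ has derivative one and the Fisher information is at most $v_N^{-1}+o(1)$.

For a pair of signed measures $\nu=(\nu_0,\nu_1)$, write

$$\|\nu\|_P^2=\sum_uP(U=u)\int(d\nu_u/dP_u)^2\,dP_u.$$

Convergence of distributions below is in total variation with weight $1+y^4$.

**Step 1: a least favorable direction.** By (5.4), the map $\sum c_j\psi_j\mapsto-\sum c_jd_j$ is a well-defined linear functional of norm $v_N^{-1/2}$. Let $S$ be its representer in the closed span of the $\psi_j$, and put $\nu_u=S(u,\cdot)P_u$. Each $\nu_u$ has mass zero, and $\|\nu\|_P^2=v_N^{-1}$.

The equations $E(S\psi_j)=-d_j$ say that (5.1)–(5.3) have derivative zero along

$$(P_0+t\nu_0,\ P_1+t\nu_1,\ \theta+t).$$

By continuity, this holds for every real $s$.

By uniqueness, $S$ is symmetric in the $N$ measurements. Changing $\varphi_T$ preserves all the restrictions. Hence every $\psi_j$, and so also $S$, is orthogonal to $\sum_lq(T_l)$ for bounded centered $q$. The derivative of (5.2) at $s=0$ shows that $\nu_0$ and $\nu_1$ have the same $Z$-marginal. These three facts imply $\nu_u(T_j\in C)=0$. The derivative of (5.3) then reduces to

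$$\int e^{isy}1_A1(t_j\in C)\,d\nu_0=P(T_1\in C)\int e^{isy}1_A\,d\nu_0,\tag{S.5}$$

whenever $A$ does not restrict the $j$th measurement.

Steps 2–4 do not use the linear form of $R$. This lets us assume that $\theta\ne1$. Indeed, if $\theta=1$, replace $(R,\varepsilon)$ by $(R+\varepsilon,0)$. Dilate the response in $P_1$ and $\nu_1$ by a number $\theta'\ne1$, and divide $\nu$ by $\theta'$. All the linearized equations then hold at $\theta'$. As $\theta'\to1$, the distribution and $\|\nu\|_P$ converge to their original values, because $P$ has a density.

**Step 2: separating signal and noise.** Put

$$g_A(s)=E(e^{isR}1_A),\qquad\chi(s)=Ee^{is\varepsilon},\qquad n_{u,A}(s)=\int e^{isy}1_A\,d\nu_u.$$

By (D2), $\chi$ has no zeros, and at each $s$ some $g_A(s)$ is nonzero. Dividing the linearized equation (5.2) by $\chi(s)\chi(\theta s)$ gives $g_B(\theta s)\Delta_A(s)=g_A(\theta s)\Delta_B(s)$, where

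$$\Delta_A(s)=\frac{n_{1,A}(s)}{\chi(s)}-\frac{n_{0,A}(\theta s)}{\chi(\theta s)}-sg_A'(\theta s).$$

Thus there is a single function $q$ with $\Delta_A(s)=q(s)g_A(\theta s)$ for all $A$. Take $A$ to be the whole space. The zero masses give $q(0)=0$, and the linearized equation (5.1) gives $q'(0)=0$.

Let $\mathcal W$ be the Banach algebra of Fourier transforms of complex measures, with norm $\int(1+|x|)^4d|\cdot|$. We use the weighted form of Wiener's lemma: if $w\in\mathcal W$ and $w(s_0)\ne0$, then $1/w$ agrees near $s_0$ with an element of $\mathcal W$ (Reiter and Stegeman, 2000).

Write $\mathcal W_{\rm loc}$ for the functions that agree locally with elements of $\mathcal W$. By a partition of unity, their products with $C_c^\infty$ functions lie in $\mathcal W$. The eighth moment and the Cauchy–Schwarz inequality give $n_{u,A},g_A,g_A',\chi\in\mathcal W$. Hence $q\in\mathcal W_{\rm loc}$.

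Define

$$c(s)=\sum_{j\ge0}q(\theta^js)\quad(\theta<1),\qquad c(s)=-\sum_{j\ge1}q(\theta^{-j}s)\quad(\theta>1).$$

To check convergence, take $\zeta\in C_c^\infty$, with inverse transform $\check\zeta$. On a symmetric interval containing its support, $q$ is the transform of a measure $\varrho$ with mass zero and finite weighted norm. For $0<z\le1$,

$$\|\zeta(\cdot)q(z\,\cdot)\|_{\mathcal W}\le\int\|\check\zeta(\cdot-zx)-\check\zeta\|_{L_1((1+|y|)^4dy)}\,d|\varrho|(x)\le C_\zeta z\int(1+|x|)^4d|\varrho|.$$

The series therefore converges locally in $\mathcal W$, and in particular locally in $C^1$. We obtain

$$c\in\mathcal W_{\rm loc},\qquad c(0)=c'(0)=0,\qquad c(s)-c(\theta s)=q(s).$$

The functions $\dot\chi=c\chi$ and $\dot g_A=n_{0,A}/\chi-cg_A$ belong to $\mathcal W_{\rm loc}$. Direct substitution gives

$$n_{u,A}(s)=\{\dot g_A(\theta^us)+us\,g_A'(\theta s)\}\chi(s)+g_A(\theta^us)\dot\chi(s),\qquad u=0,1.\tag{S.6}$$

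All these functions satisfy $w(-s)=\overline{w(s)}$, so the measures constructed from them below are real.

**Step 3: smoothing and discretization.** Partition the time axis into dyadic intervals of length $2^{-l}$. Partition the value axis into such intervals in $[-l,l)$ and two tails. Let $\mathcal E$ be the linear space of arrays on the resulting cells whose time marginal is proportional to that of $\varphi_T$. Given $X$, the cell of each measurement has a probability array $\alpha_X\in\mathcal E$.

Index $g_A(s)$ and $n_{0,A}(s)$ by products of $N$ cells. Both are symmetric tensors in the complexification of $\mathcal E^{\otimes N}$. For $g_A$, this follows by conditioning on $(R,X)$. For $n_{0,A}$, it follows from symmetry and (S.5). The same is therefore true of $\dot g_A(s)$.

Positive multiples of probability arrays contain an open subset of $\mathcal E$. By polarization, the symmetric tensors have a basis of the form $\{\alpha_i^{\otimes N}\}$, with finitely many probability arrays $\alpha_i\in\mathcal E$. Hence

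$$\dot g_A(s)=\sum_i\dot g_i(s)\,\alpha_i^{\otimes N}(A),\qquad\dot g_i\in\mathcal W_{\rm loc}.$$

Let $\xi$ and $\xi'$ be independent of each other and of everything else, with a symmetric density whose characteristic function $\zeta$ is in $C_c^\infty$. Such a density is obtained by normalizing the square of a real, even, band-limited Schwartz function. For $h>0$, define:

- $\Gamma^h$, the distribution of $(R+h\xi,\alpha_X)$, and $F^h$, the distribution of $\varepsilon+h\xi'$;
- $\dot\Gamma=\sum_i\dot G_i\otimes\delta_{\alpha_i}$, where $\dot G_i$ has transform $\dot g_i(s)\zeta(hs)$;
- $\dot F$, the measure with transform $\dot\chi(s)\zeta(hs)$.

The signed measures $\dot\Gamma$ and $\dot F$ have mass zero and finite absolute fourth moments. Also, $\dot F$ has mean zero.

Fix $h_0>0$, and define a distribution $L(\vartheta,\Gamma,F)$ as follows. Draw $U$, $(r,\alpha)\sim\Gamma$, $\varepsilon^\circ\sim F$ and $\eta\sim N(0,h_0^2)$ independently, and put $Y=\vartheta^Ur+\varepsilon^\circ+\eta$. Draw $N$ cells independently from $\alpha$. Within each, draw $(T_j,W_j)$ from $\varphi_T\times N(0,1)$ conditioned on that cell. Extend $L$ bilinearly to signed $\Gamma$ and $F$.

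The distribution $P^h=L(\theta,\Gamma^h,F^h)$ is the image of $P$ under a Markov kernel $\mathcal K$. This kernel adds $\theta^Uh\xi+h\xi'+\eta$ to $Y$ and redraws $Z$ within its cell. Since $P$ has a density, continuity of translations and martingale convergence give $P^h\to P$ as $h,h_0\to0$ and $l\to\infty$.

Consider

$$\nu^h=L(\theta,\dot\Gamma,F^h)+L(\theta,\Gamma^h,\dot F)+\partial_\vartheta L(\theta,\Gamma^h,F^h).$$

By (S.6), this is $\mathcal K\nu$ plus the derivative caused by the noise $\vartheta^Uh\xi$. The latter has density $E(Uh\xi\eta/h_0^2\mid U,Y,Z)$ with respect to $P^h$. Conditional Jensen's inequality yields

$$\|\nu^h\|_{P^h}\le v_N^{-1/2}+Ch/h_0.\tag{S.7}$$

We choose $h_0$ and $h/h_0$ small and $l$ large, and hold them fixed.

**Step 4: a path of probability distributions.** Let $\Gamma^+$ be the probability measure proportional to $|\dot\Gamma|+\Gamma^h$. Let $F^+$ be the probability measure proportional to the symmetrization of $|\dot F|+F^h$. For $0<\rho<1$, put

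$$\Gamma_t=(1-\rho)(\Gamma^h+t\dot\Gamma)+\rho\Gamma^+,\qquad F_t=(1-\rho)(F^h+t\dot F)+\rho F^+.$$

For small $|t|$, these are probability measures with bounded scores, and $F_t$ has mean zero.

Let $P^{(t)}=L(\theta+t,\Gamma_t,F_t)$. If the latent variables $(r,\alpha,\varepsilon^\circ)$ were observed, this path would be differentiable in quadratic mean, with the two bounded scores and the Gaussian score $Ur\eta/h_0^2$. Differentiability is preserved on marginalizing (Bickel et al., 1998, Appendix A.5). The derivative of $P^{(t)}$ at zero is

$$(1-\rho)^2\nu^h+\rho(1-\rho)\nu'+\nu'',\qquad\nu'=L(\theta,\dot\Gamma,F^+)+L(\theta,\Gamma^+,\dot F).$$

Here $\nu''$ is the $\vartheta$-derivative of the mixture components involving $\Gamma^+$ or $F^+$. We bound the three terms in $\|\cdot\|_{P^{(0)}}$.

Since $P^{(0)}\ge(1-\rho)^2P^h$, the first has norm at most $\|\nu^h\|_{P^h}$. The third has squared norm $O(\rho)$, because the components involved have total weight $O(\rho)$ and Gaussian score $Ur\eta/h_0^2$.

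For the second, let $p^{++}$ and $p^+$ be the densities of $L(\theta,\Gamma^+,F^+)$ and $L(\theta,\Gamma^+,F^h)$. The density of $\nu'$ is bounded in absolute value by $Cp^{++}$. Because of the Gaussian noise, $p^+>0$ wherever $p^{++}>0$. The squared norm is thus at most

$$C^2\int p^{++}\frac{\rho p^{++}}{(1-\rho)p^++\rho p^{++}},$$

which tends to zero with $\rho$ by dominated convergence.

Combining these bounds with (S.7), we can place $P^{(t)}$ arbitrarily near $P$ for all small $|t|$. Its Fisher information at zero can be made at most $v_N^{-1}$ plus any prescribed positive number.

**Step 5: returning to the functional linear model.** We show that each $P^{(t)}$ is a limit of members of $\mathcal P$ having the same factor $\theta+t$.

Given $(r,\alpha)$, divide every time cell into many equal subintervals. On each subinterval, let $X$ be constant. Draw these constants independently, from the distribution that $L$ assigns to $W_1$ given $\alpha$ and that time cell. On the first subinterval of $\mathcal I$, set $X=r$ instead.

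Smooth the jumps on a set of arbitrarily small length. Choose a smooth $b$ with integral one, supported where $X=r$, and take $a=0$. Then $R=r$ exactly, and $E\|X\|^2<\infty$. Use $\varepsilon^\circ+\eta$ as the regression error.

As the subdivision is refined, the probability tends to one that the $T_j$ lie in distinct subintervals and avoid all modified portions. For such times, the conditional distribution of $(U,Y,X(T_1),\dots,X(T_N))$ is exactly that prescribed by $P^{(t)}$. Finally, add normal measurement errors with variance tending to zero. Since $P^{(t)}$ has a density, the resulting members of $\mathcal P$ converge to it in total variation. The distribution of $(U,Y)$ is unchanged, so the convergence also holds with weight $1+y^4$.

For fixed $n$ and $M$, the risk is continuous in total variation. Thus $\mathcal R_{n,\delta,M}$ is at least the supremum risk along a small, fixed segment of the path $P^{(t)}$.

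We now apply the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11). Along a path differentiable in quadratic mean with information at most $i$, the lower limit of this supremum risk is at least $E\min(\mathcal Z^2/i,M)$, where $\mathcal Z$ is standard normal. Letting $i\downarrow v_N^{-1}$ and then $M\to\infty$ completes the proof. ∎

### S6. Proof of Proposition 2

(i) Let $g(Z)$ be a finite linear combination of box indicators. Take the corresponding combination of (5.1), whose derivative is $-E(gm)$. At $s=0$, (5.2) includes the functions $E_11_A-E_01_A$, whose derivatives are zero. Subtracting combinations of these that approximate $\theta gm$ in $L_2$ gives the limiting influence function

$$g\Big\{\frac U\pi(Y-\theta m)-\theta\frac{1-U}{1-\pi}(Y-m)\Big\}.$$

Its variance is $E\{g^2(D\sigma^2+\theta^2\tau^2)\}/\{\pi(1-\pi)\}$. Now let $g$ approach $m/(D\sigma^2+\theta^2\tau^2)$ in $L_2$ with weight $D\sigma^2+\theta^2\tau^2$.

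(ii) Here $\tau^2$ depends only on the times $T=(T_1,\dots,T_N)$, and $E(m^2\mid T)=u_2-\tau^2$. Put

$$\Delta=R-a-N^{-1}\sum_jb(T_j)W_j/\varphi_T(T_j).$$

Given $X$, this is an average of independent centered variables. Since $\tau^2\le E(\Delta^2\mid T)$, we obtain $E\tau^4\le E\Delta^4=O(N^{-2})$.

Conversely, write $X=EX+(R-ER)\gamma+X^\perp$, where $\gamma=\operatorname{Cov}(X,R)/\operatorname{Var}(R)$ is bounded and $X^\perp$ is independent of $R$. Conditioning also on $X^\perp$ gives

$$\tau^2\ge\{1/\operatorname{Var}(R)+N\|\gamma\|_\infty^2/\operatorname{Var}(e_1)\}^{-1}.$$

Hence $E\tau^2\asymp N^{-1}$.

Consider the submodel $(\theta+t,(1-t\pi\theta/D)\beta)$. The restrictions (5.1)–(5.3) hold along it, so the Cauchy–Schwarz inequality bounds $v_N^{-1}$ above by its information. Given $(U,Z)$, the response is normal with mean $\theta^Um$ and variance $\sigma^2+\theta^{2U}\tau^2$. That information is therefore

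$$\frac{\pi(1-\pi)}{D^2}E\Big[(u_2-\tau^2)\Big\{\frac{1-\pi}{\sigma^2+\theta^2\tau^2}+\frac{\pi\theta^2}{\sigma^2+\tau^2}\Big\}\Big]+O(E\tau^4).$$

Both this expression and the bound in (i) equal

$$\frac{\pi(1-\pi)u_2}{D\sigma^2}\Big\{1-\Big(\frac1{u_2}+\frac{\theta^2}{D\sigma^2}\Big)E\tau^2\Big\}+O(N^{-2}).$$

Taking reciprocals proves the result. ∎
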